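# Exact Conditions for Scrubbing in Real-time Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time search agent scrubs when its travel grows faster than the number of states. Sturtevant and Bulitko (2016) proved that LRTA\*, with a lookahead of one and a backtracking tie-breaking schema, scrubs in locally isotropic polynomial spaces that contain a deep heuristic depression. We determine the travel of that agent, to within two moves per state, on every undirected unit-cost graph and for every consistent integer heuristic. This gives a necessary and sufficient condition for scrubbing, removes the geometric hypotheses, and settles the open case of exponential state spaces. When neighboring states never have equal heuristic values, as with the Manhattan distance, the schema and the condition extend to every fixed lookahead. We then examine the extremes of tie-breaking. For such heuristics, the worst schema attains the classical upper bound on travel exactly whenever the underestimated states form a connected set containing the start. In the other direction, a single online schema reaches the goal in fewer than four moves per state for every consistent integer heuristic.

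## 1. Introduction

A real-time heuristic search agent alternates between a bounded amount of planning and a move. In LRTA\* (Korf, 1990) and its descendants, the agent raises heuristic values as it travels so that it cannot be trapped forever. The price is that it may return to the same states many times, a behavior known as scrubbing.

Sturtevant and Bulitko (2016) gave general conditions under which this happens. Their theorem requires polynomial growth, local isotropy, a depression whose depth is proportional to the radius of the space, a lookahead of one, and a particular tie-breaking schema $\tau$. They left open whether scrubbing occurs in exponential spaces, and asked for conditions that cover larger lookahead.

The main contribution of this paper is an exact criterion. We define a quantity $V$, the *volume* of a search problem, from the graph, the start, the goal and the initial heuristic. For unit edge costs and consistent integer heuristics, we prove the following about the travel $T$ in a state space $S$.

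1. Under $\tau$, every problem satisfies $2V\le T\le 2V+2|S|$ (Theorem 1). The agent therefore scrubs if and only if $V/|S|\to\infty$. The earlier theorem and its exponential analogue both follow.
2. If no two neighbors have equal heuristic values, the same criterion holds for every fixed lookahead, under a direct extension of $\tau$ (Theorem 2).
3. For such heuristics, if the underestimated states form a connected set containing the start, the worst tie-breaking attains the classical upper bound on $T$ exactly (Theorem 3).
4. Some restriction on tie-breaking is indispensable. One online schema achieves $T\le 4(|S|-1)$ on every problem (Theorem 4).

Section 2 fixes the model and Section 3 reviews earlier results. Section 4 proves the criterion and applies it to special cases. Section 5 treats larger lookahead and other tie-breaking schemata. Section 6 concludes.

## 2. Problem Formulation

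A *search problem* consists of a finite, connected, simple undirected graph $(S,E)$, a start $s_0$, a goal $s_g\ne s_0$, and an initial heuristic $h_0\ge0$ with $h_0(s_g)=0$. We number the assumptions as Sturtevant and Bulitko (2016) do. Every edge costs 1 (**Assumption 1**), and heuristic values are integers (**Assumption 2**). All heuristics are *consistent*: their values differ by at most 1 across an edge. We write $N(v)$ for the neighbors of $v$, $d(u,v)$ for graph distance, and $h^*(v)=d(v,s_g)$.

The basic agent is Algorithm 1, which has a lookahead of one (**Assumption 3**).

```
Algorithm 1: LRTA* with a lookahead of one
1  s ← s_0;  h ← h_0
2  while s ≠ s_g do
3      choose s' ∈ N(s) with the least value h(s')
4      h(s) ← 1 + h(s')
5      s ← s'
```

A move is *legal* if line 3 permits it, and a *tie-breaking schema* chooses among the legal moves. The update preserves consistency and never lowers a value. In particular, $h\le h^*$ throughout.

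The agent's *route* is its trajectory with loops erased. The schema $\tau$ moves to the preceding state of the route whenever that move is legal, and breaks other ties arbitrarily (**Assumption 4**). This is the schema of Lemma 2 of Sturtevant and Bulitko (2016).

We count the moves $T$ until the first arrival at the goal (**Assumption 5**). The agent *scrubs systematically* on a series of problems if $T/|S|\to\infty$.

A step from $u$ to a neighbor $v$ is *uphill*, *level* or *downhill* under $h$ according as $h(v)-h(u)$ is $1$, $0$ or $-1$. A path is *non-ascending* if it has no uphill step. A state is *sloped* if it has an incident edge that is not level. Two consistent heuristics that differ by even amounts have the same level edges.

A heuristic is *level-free* if it has no level edges. The Manhattan distance is level-free on four-connected grids with arbitrary obstacles, and on sliding-tile puzzles.

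We may assume that $s_0$ is sloped. If it is not, add 1 to $h_0(s_0)$. The first update of Algorithm 1 makes this change anyway, so no run is affected. Only level edges are altered, so no path loses an uphill step.

## 3. Related Work

LRTA\* reaches the goal in $O(|S|^2)$ moves (Ishida & Korf, 1991). More precisely, a move from $s$ to $s'$ raises $h(s)$ by $1+h(s')-h(s)$. Summing over the run, with $h_T$ the final heuristic, gives

$$
T=h_0(s_0)+\sum_{v\in S}\bigl(h_T(v)-h_0(v)\bigr)\le h_0(s_0)+\sum_{v\in S}\bigl(h^*(v)-h_0(v)\bigr). \tag{1}
$$

This bound is classical, and specially constructed graphs show that the quadratic worst case occurs (Koenig, 2001; Edelkamp & Schrödl, 2012).

The closest work is that of Sturtevant and Bulitko (2016), and we know of no later strengthening of their lower bound. A *cut set* for a state $s$ is a subset of $S\setminus\{s,s_g\}$ that meets every path from $s$ to $s_g$. Let $\hat h(s)$ be the maximum, over cut sets, of the least value of $h_0$ on the set. Let $\Delta_h$ be the largest value of $\hat h(s)-h_0(s)$ on the final route under $\tau$, attained at $s_\Delta$. They show that the total learning is at least

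$$
\sum_{v\in S}\max\{0,\ \Delta_h-2d(s_\Delta,v)\}. \tag{2}
$$

Their Corollary 2 concerns spaces that grow isotropically, with polynomial degree $p$, out to a radius $r\to\infty$ around $s_\Delta$. If $|S|\in O(r^p)$ and $\Delta_h/2\le r\in O(\Delta_h)$, it gives $T\in\Omega(r^{p+1})$. In the exponential spaces of their Appendix A, (2) gives only $\Omega(|S|)$.

Backtracking agents go back to Shue and Zamani (1993). Bulitko and Lee (2006) and Bulitko and Bulitko (2009) bound the length of the path that such an agent maintains, and our invariant in Section 5.1 is in the same spirit. The rounds in Section 4.4 resemble iterative deepening (Korf, 1985), which some real-time algorithms perform by design (Sturtevant, Bulitko, & Björnsson, 2010; Sharon, Felner, & Sturtevant, 2014). Hernández and Baier (2012) reduce scrubbing in practice by steering away from depressions. Plain depth-first search has linear travel, but does not obey the move rule of LRTA\*.

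With a level-free heuristic, an update turns a local minimum into a local maximum. This is the full reversal step of Gafni and Bertsekas (1981). In that setting, the number of reversals at a node equals the least number of wrongly directed links on a path to the destination (Busch & Tirthapura, 2005; Charron-Bost, Függer, Welch, & Widder, 2015). The ascent defined below is that quantity. In link reversal any sink may act, whereas here one agent must reach each state by legal moves.

## 4. Our Analysis

This section works under Assumptions 1–5. We describe the entire run under $\tau$ and then count its moves.

### 4.1 Intuition

Consider a chain $v_0,\dots,v_{2m}$ with start $v_0$, goal $v_{2m}$ and $h_0(v_i)=\min\{i,2m-i\}$. Under $\tau$ the agent first raises $v_0$ by 2. It then walks to $v_1$ and back, raising both states by 2. Next it walks to $v_2$ and back, and so on. Each round reaches one uphill step farther than the last, and the total travel is $m^2+m$.

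The same pattern holds on every graph. Each round is a depth-first traversal of the states that can be reached with a given number of uphill steps. Travel is thus governed by the total climb on the way to the goal, which can far exceed the height of any one barrier.

### 4.2 Analysis Overview

The *ascent* $A(u,v)$ is the least number of uphill steps, under $h_0$, on a path from $u$ to $v$. It obeys the triangle inequality and is at most $d(u,v)$. Put $a(v)=A(v,s_g)$, and define the *volume* of the problem as

$$
V=\sum_{v\in S}\max\{0,\ a(s_0)-A(s_0,v)\}. \tag{3}
$$

If $h_0$ is level-free, then $2A(u,v)=d(u,v)+h_0(v)-h_0(u)$. In that case

$$
2a=h^*-h_0,\qquad 2V=\sum_{v\in S}\max\{0,\ h^*(s_0)-d(s_0,v)-h_0(v)\}. \tag{4}
$$

We first introduce a family of traversals made of legal moves (Section 4.3). We show that $\tau$ repeats the simplest of them (Section 4.4), and then derive the criterion (Section 4.5). The other traversals are used in Section 5.

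### 4.3 Sweeps Are Legal

We describe procedures as though the goal were an ordinary state. The actual run stops at the first arrival at $s_g$.

A *sweep* has a consistent integer function $b$, its *base*, and an *admission rule*. Each state is marked *new*, *pending* or *done*, and all are initially new. Directions in Algorithm 2 refer to $b$, and every move carries the update of Algorithm 1.

```
Algorithm 2: Sweep(v)
1  mark v pending
2  while v has a new downhill neighbor u:  move to u; Sweep(u); move to v
3  while v has a new level neighbor u:     move to u; Sweep(u); move to v
4  mark v done;  h(v) ← 1 + min{h(u) : u ∈ N(v)}
5  for each uphill neighbor u of v:
       if u is new and the rule admits u:  move to u; Sweep(u); move to v
```

The update in line 4 is the one that Algorithm 1 would make at its next move, so making it early changes nothing. A sweep that enters $m$ states, counting the first, makes $2(m-1)$ moves.

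A new state is *safe* if no non-ascending path leads from it to a pending state while avoiding the done states.

**Lemma 1 (Legal Sweeps)** Suppose the agent is at a sloped state $x$, its heuristic is $b$, and the rule admits only safe states. Then every move of Sweep($x$) is legal. New states have value $b$ and done states have value $b+2$. Whenever line 2 or line 3 offers a move to a new neighbor, the legal moves are exactly those it offers.

**Proof.** Let $v$ be the state of the active call, and suppose $v$ is pending. We first show that every pending neighbor $w$ of $v$ satisfies

$$
b(w)=b(v)+1,\quad\text{or}\quad b(w)=b(v)\text{ and Sweep}(w)\text{ is suspended in line 3}. \tag{5}
$$

Let $y$ be the last state on the call stack that was entered from line 5, or $x$ if there is none. The stack from $y$ to $v$ is a non-ascending path. If $w$ is on this path, then $b(w)\ge b(v)$, and equality forces the step out of $w$ to be level. Otherwise $w$ was pending when $y$ was admitted, and the whole path was then new. Since $y$ was safe, the step from $v$ to $w$ is uphill. This proves (5).

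We now use induction on the execution. In addition to the stated values, we maintain that a pending state has value $b$ until its first move in line 3, and $b+1$ afterwards. Let $j=b(v)$. By (5) and the induction hypothesis, while $v$ is active and pending, every neighbor that is not new has value at least $j+1$.

In line 2, the least neighboring value is therefore $j-1$, attained exactly at the new downhill neighbors. The value of $v$ stays $j$. In line 3, the least value is $j$, attained exactly at the new level neighbors. The value of $v$ becomes $j+1$.

At line 4 all neighbors have value at least $j+1$, and we claim that one has exactly this value. If $v\ne x$, the caller does, whether it called from line 2, 3 or 5. If $v=x$, take a neighbor across an edge that is not level. A downhill neighbor is done by now. An uphill neighbor is still new, because entering it while $x$ was pending would violate (5). Either way its value is $j+1$. So line 4 sets $h(v)=j+2$.

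All later moves from $v$ go to a new uphill neighbor or to the caller. Both have value $j+1$. By consistency these moves are legal and leave $h(v)$ unchanged. □

We write Lift($x$) for the sweep that has the current heuristic as its base, uses its own marks, and admits nothing. It enters exactly the states reachable from $x$ by non-ascending paths. If $x$ is sloped, it is legal and raises each of these states by 2.

### 4.4 Backtracking Proceeds in Rounds

Put $\alpha(v)=A(s_0,v)$ and $D_k=\{v:\alpha(v)\le k\}$.

**Lemma 2 (Rounds)** Every run under $\tau$ consists of successive lifts at $s_0$, numbered $k=0,1,\dots$. Lift $k$ enters exactly $D_k$, and begins with the heuristic

$$
h^{(k)}=h_0+2\max\{0,\ k-\alpha\}.
$$

**Proof.** During a lift at $s_0$, the call stack is the route. In lines 2 and 3, whichever legal move $\tau$ takes is one that the lift offers, by Lemma 1. After line 4 the move to the caller is legal, so $\tau$ takes it. A completed lift changes values by even amounts, so $s_0$ stays sloped and the next lift begins.

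We prove the rest by induction on $k$, starting from $h^{(0)}=h_0$. For neighbors $u,v\in D_k$,

$$
h^{(k)}(v)-h^{(k)}(u)=h_0(v)-h_0(u)-2\bigl(\alpha(v)-\alpha(u)\bigr). \tag{6}
$$

Take a path of least ascent from $s_0$ to a state of $D_k$. Along it, $\alpha$ grows by 1 at steps that are uphill under $h_0$, and is constant at the others. The path thus stays in $D_k$, and by (6) it is non-ascending under $h^{(k)}$.

Conversely, a step from $u\in D_k$ to $v\notin D_k$ is uphill under $h_0$ and has $\alpha(u)=k$. Neither value has changed, so the step is also uphill under $h^{(k)}$. Hence lift $k$ enters exactly $D_k$, and raising that set by 2 produces $h^{(k+1)}$. □

### 4.5 General Conditions for Systematic Scrubbing

**Theorem 1 (Exact Travel)** Under Assumptions 1–5, every run on every search problem satisfies

$$
2V\le T\le 2V+2|S|.
$$

In particular, the agent scrubs systematically on a series of problems if and only if $V/|S|\to\infty$.

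**Proof.** The goal first belongs to $D_k$ when $k=a(s_0)$. The run therefore completes lifts $0,\dots,a(s_0)-1$ and ends during the next one. By (3),

$$
\sum_{k<a(s_0)}|D_k|=V.
$$

The completed lifts perform a total learning of $2V$, so (1) gives $T\ge2V$. Lift $k$ makes fewer than $2|D_k|$ moves, which gives the upper bound. □

To compare this with (2), we bound $V$ in terms of an arbitrary state of the route.

**Lemma 3** Every state $s$ on the final route satisfies

$$
V\ge\sum_{v\in S}\max\{0,\ a(s)-d(s,v)\}.
$$

Moreover, $a(s_\Delta)\ge\Delta_h$.

**Proof.** The final route is a call stack of lift $k=a(s_0)$, so it lies in $D_k$ and is non-ascending under $h^{(k)}$. By (6), each of its steps, from $u$ to $v$, satisfies

$$
2\bigl(\alpha(v)-\alpha(u)\bigr)\ge h_0(v)-h_0(u).
$$

Thus the integer $\alpha$ never decreases along the route, and it increases at every step that is uphill under $h_0$. It follows that $a(s)\le a(s_0)-\alpha(s)$. Since $\alpha(v)\le\alpha(s)+d(s,v)$ for every state $v$, we get $a(s_0)-\alpha(v)\ge a(s)-d(s,v)$. This proves the first claim.

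Every path from $s_\Delta$ to the goal meets a state whose initial value is at least $h_0(s_\Delta)+\Delta_h$. It therefore has at least $\Delta_h$ uphill steps. □

### 4.6 Special Case: Polynomial and Exponential State Spaces

Let $B$ be the set of states within distance $\Delta_h/2$ of $s_\Delta$.

**Corollary 1 (Systematic Scrubbing)** Under Assumptions 1–5, every problem satisfies $T\ge2V\ge\Delta_h|B|$. The agent scrubs systematically whenever $\Delta_h|B|/|S|\to\infty$.

**Proof.** Apply Lemma 3 at $s_\Delta$. Each state of $B$ contributes at least $\Delta_h/2$. □

Under the hypotheses of Corollary 2 of Sturtevant and Bulitko (2016), we have $|B|\in\Theta(r^p)$ and $\Delta_h\in\Theta(r)$. This recovers their bound $T\in\Omega(r^{p+1})$.

Their Appendix A assumes that $|B|$ is exponential in $\Delta_h$ and that $|S|\in\Theta(|B|)$. Corollary 1 then gives

$$
T\in\Omega(|S|\log|S|).
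$$

So the agent also scrubs in these exponential spaces, which answers the question in their Section 4.11.

### 4.7 Special Case: Two Grid Maps

Both maps are four-connected, with cells $(x,y)\in\{0,\dots,n-1\}^2$, goal $(0,0)$ and $h_0(x,y)=x+y$.

*The corner map.* Block the cells with $\min\{x,y\}=1$ and $\max\{x,y\}\le n-2$, and start at $(2,2)$. Then $a(s_0)=n-3$. For each $i<n-3$, exactly $i+1$ cells have $\alpha=i$. Hence $V=\binom{n-1}{3}$ and

$$
T=n^3/3+O(n^2).
$$

On this map, (2) is about $n^3/24$.

*A map with shallow depressions.* Let $n$ be odd and start at $(0,n-1)$. Leave the even rows free. In an odd row $y$, leave $(x,y)$ free only if $x\equiv y-1\pmod 4$.

From an even row, one can walk left to a gap in the row below or, if there is none to the left, at most two cells right. Passing through the gap lowers $h_0$ by 2. So every state has a path to the goal that never rises more than 2 above its starting value. Thus $\Delta_h\le2$, and (2) is bounded by a constant.

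However, at least two horizontal steps separate gaps in consecutive odd rows. Hence $h^*(s_0)\ge2n-4$, and $a(s_0)\ge(n-3)/2$ by (4). Also $d(s_0,(x,y))\le x+2(n-1-y)+O(1)$ for every free cell. So $a(s_0)\in\Theta(n)$, and $\Omega(n^2)$ cells lie within distance $a(s_0)/2$ of the start. Therefore $V\in\Theta(n^3)$ and $T\in\Theta(n^3)$. Scrubbing does not require a deep depression.

## 5. Generalizing the Theory

We now relax Assumption 3 (Section 5.1) and Assumption 4 (Sections 5.2 and 5.3).

### 5.1 Larger Lookahead

An agent with lookahead $l$ works in iterations. It runs A\* from its current state $s$, with $f=g+h$, until it has expanded $l$ states or selects the goal for expansion. Let $F$ be the least $f$-value on OPEN at that point. The agent picks a destination $s'$ on OPEN with $f(s')=F$, taking the goal if it was selected. It updates the expanded states and then walks to $s'$ along the search tree, making $g(s')\le l$ moves.

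We allow either of two updates:

- LSS-LRTA\* (Koenig & Sun, 2009) sets $h(v)$ to the minimum of $c(v,y)+h(y)$ over $y$ on OPEN. Here $c(v,y)$ is the length of a shortest path to $y$ through expanded states.
- RTAA\* (Koenig & Likhachev, 2006) sets $h(v)=F-g(v)$.

The cited papers prove that these updates preserve consistency and never lower a value. Both set $h(s)=F$. We also use the standard fact that, with a consistent heuristic, the least $f$-value on OPEN never decreases during a search.

Suppose $h$ is level-free. The length of any path from $u$ to $v$ then has the parity of $h(u)-h(v)$. So all $f$-values in one search have the same parity, all updates are even, and $h$ remains level-free.

**The schema $\tau_l$.** The agent keeps a *trail* $R$, which is a simple path from $s_0$ to its current state. Initially $R=(s_0)$. We write $|R|$ for its number of edges.

A search names a *pivot* at its start, and again whenever the least $f$-value on OPEN increases, including after the final expansion. The pivot is the last state of $R$ that this search has not yet expanded. If all of $R$ has been expanded at that moment, there is no pivot. The schema has two rules, and breaks all other ties arbitrarily:

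- Expand the pivot only when no other state on OPEN has the least $f$-value.
- If the pivot is still unexpanded after $l$ expansions, choose it as the destination.

The next lemma shows that the second rule only resolves a tie.

**Lemma 4 (Pivots)** Let $h$ be level-free. When a pivot is named, it is on OPEN and has the least $f$-value. If a search ends after $l$ expansions with pivot $y$, then the destination is $y$ or is reached from $y$ by downhill steps of the search tree.

**Proof.** The first pivot is $s$, for which the first claim is clear. Suppose the least $f$-value has just increased to $F$ and $y$ is named. The successor $z$ of $y$ on $R$ has been expanded with an $f$-value below $F$. By parity, $f(z)\le F-2$. So $y$ is on OPEN with

$$
f(y)\le g(z)+1+h(y)\le f(z)+2\le F,
$$

and hence $f(y)=F$.

For the second claim, suppose the last pivot $y$ was expanded. It was then the only state on OPEN with $f$-value $F$. Any state that later has this value on OPEN received it from a parent expanded no earlier than $y$, and that parent also had value $F$. By induction, every such state descends from $y$ through states of value $F$. On each of these tree edges $g$ rises by 1, so $h$ falls by 1. □

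After each iteration but the last, the trail is updated as follows. If there is a pivot $y$, cut $R$ back to $y$ and append the tree path from $y$ to $s'$. Otherwise, append the tree path from $s$ to $s'$. In both cases, erase loops. For $l=1$ and level-free heuristics, this schema is $\tau$.

**Theorem 2 (Scrubbing with Lookahead)** Suppose Assumptions 1, 2 and 5 hold and $h_0$ is level-free. For every $l\ge1$, every run of LSS-LRTA\* or RTAA\* under $\tau_l$ satisfies

$$
\frac{2V-3l|S|}{l(l+1)}\ \le\ T\ \le\ 2V+5l|S|.
$$

For fixed $l$, the agent scrubs systematically if and only if $V/|S|\to\infty$. It also scrubs with a growing lookahead $l\in o\bigl(\sqrt{V/|S|}\bigr)$.

**Proof.** We claim that every iteration begins with

$$
|R|+h(s)\le h(s_0)+2l. \tag{7}
$$

This holds initially. Consider an iteration other than the last. Its update leaves $h(s')$ unchanged and does not lower $h(s_0)$.

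Suppose the search ends with a pivot. Cutting one edge from the trail lowers its length by 1 and increases the value at its end by at most 1. Appending a downhill step leaves the sum of the two unchanged. By Lemma 4, the left side of (7) does not increase.

Suppose there is no pivot. Then all of $R$ was expanded, so $|R|<l$. With $h'$ the updated heuristic, the new left side is at most

$$
|R|+g(s')+h(s')=|R|+h'(s)\le h'(s_0)+2|R|.
$$

This proves (7).

*Lower bound.* The last iteration begins within distance $l$ of the goal. At that time, (7) gives $h^*(s_0)\le|R|+l\le h(s_0)+3l$. By consistency, every state $v$ ends with

$$
h_T(v)\ge h^*(s_0)-d(s_0,v)-3l.
$$

By (4), the total learning is at least $2V-3l|S|$.

In one iteration, a state at distance $k$ from the nearest unexpanded state rises by at most $2k$, because the heuristic is consistent both before and after. Among the expanded states, the $i$th smallest of these distances is at most $i$. So an iteration learns at most $l(l+1)$ in total. It also makes at least one move, and the lower bound follows.

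*Upper bound.* An iteration makes $g(s')=h'(s)-h(s')$ moves. Summing as in (1), we find that $T$ equals $h_0(s_0)$ plus the sum of $h'(s)-h(s)$ over all iterations.

By (7), an iteration that begins at $v$ has $h(v)\le h^*(s_0)-d(s_0,v)+2l$. It raises $h(v)$ by at most $2g(s')\le2l$. All iterations beginning at $v$ therefore contribute at most

$$
\max\{0,\ h^*(s_0)-d(s_0,v)-h_0(v)\}+4l
$$

in total. Now sum over $v$, and use (4) and $h_0(s_0)\le|S|$. □

Since $V$ does not depend on the agent, the asymptotic bounds of Section 4.6 hold for every fixed lookahead when $h_0$ is level-free. The travel on both maps of Section 4.7 remains $\Theta(n^3)$.

### 5.2 The Worst Tie-breaking

We return to Algorithm 1 and ask how large $T$ can be over all schemata. We need a sweep whose base may lie above the current heuristic.

Let $h$ and $b$ be consistent, with $b-h$ nonnegative and even. Call a state *short* if its current value is below $b$. A *lazy sweep* from $x$ first repeats Lift($x$) until $x$ is not short. It then runs Sweep($x$) with base $b$, which we call the *main sweep*, adding this instruction to the end of line 1:

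> While $v$ has a short neighbor $u$: move to $u$; Lift($u$); move to $v$.

**Lemma 5 (Lazy Sweeps)** Suppose the agent is at a sloped state $x$ with heuristic $h$, and the rule admits only safe states. Then every move of the lazy sweep is legal. Its lifts enter only short states and raise none of them above $b$. Every state entered by the main sweep ends with value $b+2$.

**Proof.** We maintain two properties outside the lifts. Every short state is new in the main sweep and is short by an even amount. Every other state has the value it would have at this point in the sweep of Lemma 1, started with heuristic $b$.

If $u$ is short and its neighbor $w$ is not, the current values satisfy

$$
h(w)\ge b(w)\ge b(u)-1\ge h(u)+1. \tag{8}
$$

By consistency, equality holds throughout. A lift from a short state therefore enters only short states. It raises them by 2, so both properties are preserved. The initial lifts are legal because $x$ stays sloped.

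When the main sweep enters $v$, that state is not short. For $v=x$ this is due to the initial lifts, and otherwise it is due to line 1 of the caller. Put $j=h(v)=b(v)$. By (8), a short neighbor $u$ has $h(u)=j-1$ and $b(u)=j+1$. The move to $u$ is downhill, so it is legal and changes no value. The state $u$ is sloped, and Lift($u$) raises it to $j+1$. The move back is then downhill as well, and $u$ is no longer short.

After line 1, neither $v$ nor any of its neighbors is ever short again. The remaining moves and updates at $v$ therefore agree with those of Lemma 1. □

**Theorem 3 (Worst-case Travel)** Suppose Assumptions 1–3 and 5 hold. Let $C$ be a connected component of $\{v:a(v)\ge1\}$ that some run visits. Then some run has

$$
T\ge h_0(s_0)+2\sum_{v\in C}a(v).
$$

In particular, suppose $h_0$ is level-free and $\{v:h_0(v)<h^*(v)\}$ is connected and contains $s_0$. Then the maximum of $T$ over all schemata is exactly

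$$
h_0(s_0)+\sum_{v\in S}\bigl(h^*(v)-h_0(v)\bigr).
$$

**Proof.** The function $H=h_0+2a$ is consistent. Indeed, $a$ is constant across level edges, and an uphill step from $u$ to $v$ has $a(v)\le a(u)\le a(v)+1$.

Put $b=H-2$ on $C$ and $b=h_0$ elsewhere. Consider a step from $v\in C$ to $u\notin C$. We have $a(u)=0$, so $a(v)=1$ and the step is uphill under $h_0$. Also $b=h_0$ at both ends. Thus $b$ is consistent, $b-h_0$ is nonnegative and even, and every step out of $C$ is uphill under both functions.

Follow the given run to its first state $x$ in $C$. This state is sloped under $h_0$, since it is $s_0$ or has a neighbor outside $C$. The heuristic is still $h_0$ on $C$, and hence, by consistency, on all neighbors of $C$. Other values do not affect moves from states of $C$.

Perform a lazy sweep from $x$ with base $b$, admitting exactly the safe states of $C$. It stays in $C$, so by Lemma 5 it is legal. We claim that the main sweep enters all of $C$.

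Suppose instead that the set $U\subseteq C$ of states it never enters is nonempty. Since $C$ is connected, some entered state has a neighbor in $U$. Let $v$ be the last such state to be marked done, and let $u\in U$ be its neighbor. Lines 2 and 3 did not enter $u$, so $u$ was examined in line 5 and found unsafe. At that moment, a non-ascending path led from $u$ to a pending state and avoided the done states. This path lies in $C$. Its first state outside $U$ has a neighbor in $U$ and is marked done after $v$. That contradicts the choice of $v$.

The heuristic on $C$ therefore becomes $b+2=H$. Finish the run arbitrarily and apply the identity in (1). The second statement follows from (4) and the upper bound in (1). □

This schema uses knowledge of the whole problem. On the corner map, $C=\{2,\dots,n-2\}^2$ and $a(x,y)=n-1-\max\{x,y\}$ on $C$. The worst travel there is exactly

$$
4+\frac{(n-3)(n-2)(2n-5)}{3}.
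$$

Without the connectivity condition, computing the worst travel is NP-hard. Given a connected graph with a start vertex, create a state of value 0 for each vertex and a state of value 1 for each edge. Join each edge state to its two endpoints and to a new goal. A run then follows an arbitrary simple path from the start vertex before stepping to the goal, at two moves per vertex. Maximizing $T$ thus finds a longest path from that vertex.

### 5.3 Tie-breaking That Never Scrubs

It is natural to ask whether some problems force scrubbing under every schema, or at least under every schema that does not know the graph in advance. Under Assumptions 1–3, none do.

**Theorem 4 (Linear Travel)** There is a schema $\sigma$ such that, under Assumptions 1–3 and 5, every problem has $T\le4(|S|-1)$. The schema needs no advance knowledge of the graph. It stores $O(1)$ integers per visited state and uses $O(|N(s)|)$ table operations for a move from $s$.

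**Proof.** The schema performs a lazy sweep from $s_0$ with base $b=h_0+2$. Directions below refer to $b$, or equivalently to $h_0$. A *plateau* is a connected component of the graph formed by $S$ and the level edges. Because of line 3, every sweep has the following property:

> (P) When the first call into a plateau returns, the whole plateau is done.

*The admission rule.* A state is short until its first lift, and is never lifted again. Call the set entered by one lift a *batch*, and number the batches in order. Every state of a batch is reachable by a non-ascending path from the *root* at which that lift began.

By (8), between lifts every step from a lifted state to a short state is uphill. So a non-ascending path from a batch stays in that batch or in earlier ones. In particular, a plateau that meets a batch lies within it.

Call a lifted state *anchored* if a non-ascending path leads from it to an earlier batch, and *free* otherwise. All states of a plateau have the same type. The first batch is free, and the root of every later batch is anchored. A non-ascending path from a free state stays among the free states of its batch.

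A *support* of a plateau is a downhill edge from the plateau to a state that is anchored or lies in an earlier batch. That state is the *foot* of the support. A plateau is anchored exactly when it has a support. The rule is similar to Kahn's (1962) method for topological sorting:

> Admit $u$ from $v$ if the edge from $u$ to $v$ is a support of the plateau of $u$, and the feet of all supports of that plateau are done in the main sweep.

*The rule admits only safe states.* First, every step taken in line 2 of the main sweep leads to a free state of the same batch. This is clear for a step from a free state. For a step from an anchored state, use induction on time. Its plateau does not contain $s_0$ and was not first entered from line 2, so it was first entered from line 5. All its feet are therefore done, and an edge to a new downhill neighbor is not a support.

Give the anchored states of batch $i$ rank $2i-1$, and its free states rank $2i$. A step in line 2 does not lower the rank, as just shown. A step in line 3 preserves it. A step in line 5 climbs a support, so it does not lower the rank either. Hence ranks are nondecreasing along the call stack.

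Now let $u$ be admitted from $v$. Let $Q$ be its plateau and $i$ its batch. The plateau $Q$ has not been entered before. Otherwise, since $u$ is new, (P) shows that the first call into $Q$ is still on the stack. Then $v$ was entered after that call began, although $v$, being a foot, was already done at that time.

A non-ascending path from $u$ that avoids done states cannot leave $Q$ by a support. It therefore stays within $Q$ and the free states of batch $i$. The former are new. The latter have higher rank than $v$, so they are not on the stack. Thus $u$ is safe, and Lemma 5 applies.

*The goal is reached.* Let the procedure run to completion, treating the goal as an ordinary state. The set of states entered by the main sweep is closed under non-ascending steps. Suppose it omits a lifted state, and take the earliest batch containing one. The root of this batch is omitted, so the batch is not the first and its root is anchored.

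Among the omitted anchored states of this batch, choose one with least $b$, and let $Q$ be its plateau. All of $Q$ is omitted. Every foot of $Q$ lies in an earlier batch, or is an anchored state of this batch with smaller $b$. So all its feet are eventually done. The last foot to be marked done then admits a state of $Q$ in line 5, a contradiction.

So the main sweep enters every lifted state, and every neighbor of a state it enters gets lifted. By connectivity it enters all of $S$. Each state other than $s_0$ is entered once for a lift and once in the main sweep, and each entry is paired with one return move. The actual run is a prefix of these $4(|S|-1)$ moves.

*Implementation.* For each visited state, store its initial value, its batch, its plateau, and its marks and callers in the two traversals. For each plateau, store the number of supports and the number whose foot is not yet done. A lift ignores earlier batches, so marks need not be reset.

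The stack of a lift is non-ascending. By (P), a state entered from line 2 of a lift therefore begins a new plateau, as does the root. A state entered from line 3 inherits its caller's plateau. For the same reason, when a lift marks $u$ done, the plateaus of its downhill neighbors are complete and their types are known. The supports at $u$ can thus be counted then. None of their feet is done in the main sweep, since such states have no short neighbors.

When the main sweep marks $v$ done, it decrements the count for each support with foot $v$. Each move therefore needs only a bounded number of scans of the current state's neighbors. □

### 5.4 Discussion

The corner map shows the range of behavior that these results cover.

| Schema | Lookahead | Travel |
|---|---|---|
| $\sigma$ | 1 | less than $4n^2$ |
| $\tau$ | 1 | $n^3/3+O(n^2)$ |
| worst possible | 1 | $2n^3/3+O(n^2)$ |
| $\tau_l$ | any fixed $l$ | $\Theta(n^3)$ |

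The remaining hypotheses of the criterion cannot simply be deleted. Lemma 3 of Sturtevant and Bulitko (2016) gives chains, with non-unit costs or a non-integer heuristic, on which every schema has linear travel. Their Lemma 4 does the same with a lookahead of three and a heuristic that has level edges. In both families, $V/|S|\to\infty$. Theorem 4 shows that the restriction on tie-breaking cannot be removed for any family of problems under Assumptions 1–3.

## 6. Conclusions

With unit costs and a consistent integer heuristic, backtracking LRTA\* travels $2V+O(|S|)$ steps. It scrubs exactly when the volume per state tends to infinity, whatever the geometry of the space. For level-free heuristics the same criterion governs every fixed lookahead. Tie-breaking alone can push the travel to its classical upper bound on a broad class of problems, or keep it linear on all of them.

Two cases of practical interest remain open. Our results do not determine the travel under uniformly random tie-breaking, even on the corner map. They also do not cover eight-connected grids with the octile distance, where edge costs differ.
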